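\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}

\title{On the Optimal Combination of Tensor Methods\\ for Nonconvex Summands and General Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a sum of functions, each given by its own higher-order oracle. Existing methods that separate the complexities of such oracles require convex summands and the Euclidean norm. We remove both requirements. If only the sum is convex, every oracle can still be called as rarely as if its summand were convex and were minimized alone. Each summand may have its own order, H\"older exponent and norm. The bounds contain no extra logarithmic factors, are optimal up to constants in $\ell_a$-spaces for $1<a\le\infty$, and also hold for making the gradient small. For a uniformly convex sum, different oracles attain superlinear, linear and sublinear rates within one run. Finally, we show that the complexities remain separated when the sum is only weakly convex.
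\end{abstract}

\section{Introduction}

The oracle complexity of tensor methods for one convex function is now well understood. If the $p$-th derivative is $L$-Lipschitz in the Euclidean norm and a solution lies within distance $R$, then accuracy $\e$ costs $\Theta((LR^{p+1}/\e)^{2/(3p+1)})$ oracle calls \cite{ASS,KG,CHJJS}. Contreras, Guzm\'an and Mart\'inez-Rubio \cite{CGM} found the corresponding exponents for $\ell_a$-norms. Kamzolov, Gasnikov and Dvurechensky \cite{KGD} asked whether, for a sum $f+g$, each oracle can be called only as often as its own function requires. They proved that it can, up to logarithmic factors, when $f$ and $g$ are both convex and have Lipschitz derivatives of the same order in the Euclidean norm.

Convexity of the summands fails in a basic situation where separation is useful. Let $F$ be an expensive convex objective and $g$ a cheap approximation of it. Then $f=F-g$ has a small Lipschitz constant, but it has no reason to be convex. This leads to the question of the present paper. \textit{Can the complexities of tensor oracles be separated when only the sum is convex, and when smoothness is measured in non-Euclidean norms?}

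The answers known to us concern first-order oracles. Gradient sliding \cite{Lan16,LO} allows a non-Euclidean norm with a strongly convex prox-function, and recent versions handle H\"older gradients \cite{WOZL,NG}. These works assume convex summands. Kovalev et al.\ \cite{KBBGS} allow one of two summands to be nonconvex, for Lipschitz gradients in the Euclidean norm. We are not aware of a published result for higher-order oracles with either of these features.

First, we consider a uniformly convex sum, as in the main theorem of \cite{KGD}. Theorem~\ref{th:uc} extends that theorem to nonconvex summands, regular non-Euclidean norms, different orders and every degree $r$ of uniform convexity. In the original setting with $r<p+1$, it replaces the logarithmic factors by an additive double logarithm.

Second, we consider a general convex sum in which every summand has its own norm. Theorem~\ref{th:cvx} bounds the number of calls to the $i$-th oracle by
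\[
O\Big(1+\big(L_iR_i^{s_i}/\e\big)^{1/\kappa_i}\Big),\qquad \kappa_i=s_i(1+1/q_i)-1 .
\]
Here $s_i$ is the order plus the H\"older exponent, and $q_i=\max\{2,a\}$ for the $\ell_a$-norm. This is the complexity of a single convex function. The Euclidean problem with convex summands of different orders, raised in \cite{KGD}, is a special case. Third, Theorem~\ref{th:wc} separates the complexities of finding a stationary point of a weakly convex sum.

As in \cite{KGD}, an outer method replaces one summand by its Taylor polynomial and passes the result to an inner method. Two difficulties arise in our setting. The inner problem is nonconvex, and acceleration could amplify this error. We measure nonconvexity by an affine-invariant quantity that acceleration amplifies only by a constant. Also, tangent planes of the summands are no longer lower bounds, so we make the inner method return a nearly stationary point. We obtain such a point by minimizing over a sequence of homothetic sets, which works in every norm.

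Several ingredients come from earlier work. Stationarity as the inner criterion in sliding is used in \cite{KBBGS}. Our basic phase combines accelerated level methods \cite{Lan15}, contracted feasible sets \cite{DN} and acceleration with a ball oracle \cite{ball,CGM}. The closest scheme is that of Loginov et al.\ \cite{Log} for one function, which also has two kinds of steps and cuts with true tangent planes at stationary points of nonconvex models. Our passage from values to stationarity is a norm-free analogue of recursive and accumulative regularization \cite{AZ,LOZ,JL}; see \cite{Pel,YY} for first-order gradient minimization in $\ell_a$-norms.

\section{Problem Statement and Preliminaries}

Let $E$ be a real vector space of dimension $d$, and let $Q\subseteq E$ be closed and convex. We consider the problem
\begin{equation}\label{eq:problem}
\min_{x\in Q}\ F(x)=f_1(x)+\dots+f_m(x).
\end{equation}
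\emph{The functions $f_i$ are not assumed to be convex.} Each $f_i$ is $p_i\ge1$ times continuously differentiable near $Q$. For some norm $\|\cdot\|_{(i)}$, some $\nu_i\in(0,1]$ and some $L_i>0$, it satisfies
\begin{equation}\label{eq:holder}
\|D^{p_i}f_i(x)-D^{p_i}f_i(y)\|_{(i)}\le L_i\|x-y\|_{(i)}^{\nu_i},\qquad x,y\in Q,
\end{equation}
with the induced norm of multilinear forms on the left. A call to the oracle of $f_i$ at $x$ returns the Taylor polynomial
\[
\Omega_i(x;y)=\sum_{k=0}^{p_i}\frac1{k!}D^kf_i(x)[y-x]^k .
\]
We count oracle calls only. We fix exponents $q_i\in[2,\infty]$, which will describe the norms, and put
\[
s_i=p_i+\nu_i,\qquad \kappa_i=s_i\Big(1+\frac1{q_i}\Big)-1,\qquad p=\max_ip_i,\qquad \tau=\min\{2,s_1,\dots,s_m\}.
\]
Note that $\tau>1$ and $s_i-1\le\kappa_i\le(3p+1)/2$. Constants in $O(\cdot)$ may depend on $m$, $p_i$, $\nu_i$ and on the parameters $r$, $\beta$, $\beta_i$ introduced below, and on nothing else.

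Our methods work on sets equipped with a prox-function. We write $V_\psi(u,v)=\psi(u)-\psi(v)-\la\nabla\psi(v),u-v\ra$ and use the convention $t^{1/\infty}=1$ for all $t\ge0$.

\begin{definition}
A \emph{cell} is a triple $\cC=(S,c,\psi)$, where $S\subseteq Q$ is compact and convex, $c\in S$, the function $\psi$ is convex and continuously differentiable on $E$, and $V_\psi(u,c)\le1$ for all $u\in S$. The cell has \emph{radii} $\rho_1,\dots,\rho_m$ if
\[
\|u-v\|_{(i)}\le\rho_iV_\psi(u,v)^{1/q_i}\qquad\text{for all }u,v\in S\text{ and all }i.
\]
\end{definition}

In particular, $\|u-c\|_{(i)}\le\rho_i$ on $S$. We call a norm \emph{$(q,\beta)$-regular}, with $\beta\ge1$, if we are given a convex continuously differentiable $\psi$ such that $V_\psi(u,0)\le1$ and $\|u-v\|\le\beta V_\psi(u,v)^{1/q}$ on the unit ball. The standard examples are the following (see \cite{BCL}).
\begin{itemize}
\item For $1<a\le2$, the $\ell_a$-norm is $(2,(a-1)^{-1/2})$-regular, with $\psi=\|\cdot\|_a^2$.
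\item For $2\le a<\infty$, it is $(a,2)$-regular, with $\psi=\|\cdot\|_a^a$, by Clarkson's inequality.
\item Every norm is $(\infty,2)$-regular, with $\psi=0$.
\end{itemize}

For a continuously differentiable $\Phi$ and $z\in S$, we measure stationarity by the gap
\[
G_\Phi(z;S)=\max_{u\in S}\la\nabla\Phi(z),z-u\ra .
\]
If $\Phi$ is convex, the gap bounds $\Phi(z)-\min_S\Phi$. We measure nonconvexity as follows.

\begin{definition}
The function $\Phi$ has \emph{defect} $w\ge0$ on $S$ if
\[
\Phi(u)\ge\Phi(z)+\la\nabla\Phi(z),u-z\ra-t^\tau w
\]
for all $u,z\in S$ and $t\in[0,1]$ such that $u-z\in t(S-S)$.
\end{definition}

We use two operations on a cell $\cC=(S,c,\psi)$. For $x\in S$ and $n\ge1$, its \emph{localization} is
\[
\cC_{x,n}=(S_{x,n},x,n\psi),\qquad S_{x,n}=\{v\in S:\ V_\psi(v,x)\le1/n\}.
\]
For $y\in Q$ and $\alpha\in(0,1]$, let $H=H_{y,\alpha}$ be the map $v\mapsto(1-\alpha)y+\alpha v$. The \emph{contraction} of the cell is $H(\cC)=(H(S),H(c),\psi\circ H^{-1})$.

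\begin{lemma}\label{lem:cells}
If $\cC$ has radii $\rho_i$, then $\cC_{x,n}$ is a cell with radii $n^{-1/q_i}\rho_i$, and $H_{y,\alpha}(\cC)$ is a cell with radii $\alpha\rho_i$. If $\Phi$ has defect $w$ on $S$ and $y\in S$, then $\Phi$ has defect $\alpha^\tau w$ on every convex $S'\subseteq H_{y,\alpha}(S)$.
\end{lemma}
\begin{proof}
The first claim follows from $V_{n\psi}=nV_\psi$ and $V_{\psi\circ H^{-1}}(Hu,Hv)=V_\psi(u,v)$. The second follows from $S'\subseteq S$ and $S'-S'\subseteq\alpha(S-S)$.
\end{proof}

The next lemma gives the price of replacing a summand by its Taylor polynomial.

\begin{lemma}\label{lem:freeze}
Let $S\subseteq Q$ be a compact convex set of diameter at most $2\rho$ in $\|\cdot\|_{(i)}$. Let $\bar x\in Q$ and $\bar\rho\ge\rho$ satisfy $\|x-\bar x\|_{(i)}\le\bar\rho$ for all $x\in S$. Put
\[
\Phi'=\Phi-f_i+\Omega_i(\bar x;\cdot),\qquad \xi=2L_i\bar\rho^{\,s_i-1}\rho .
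\]
Then, for all $z\in S$,
\[
\|\nabla\Phi(z)-\nabla\Phi'(z)\|_{(i)}\le L_i\bar\rho^{\,s_i-1},\qquad G_\Phi(z;S)\le G_{\Phi'}(z;S)+\xi .
\]
If $\Phi$ has defect $w$ on $S$, then $\Phi'$ has defect $w+\xi$ on $S$.
\end{lemma}
\begin{proof}
Let $\phi=f_i-\Omega_i(\bar x;\cdot)$. Its derivatives up to order $p_i$ vanish at $\bar x$. Integrating \eqref{eq:holder} gives $\|D^j\phi\|_{(i)}\le L_i\bar\rho^{\,s_i-j}$ on $S$ for $1\le j\le p_i$. The case $j=1$ proves the two displayed inequalities.

Now let $u,z\in S$ and $u-z\in t(S-S)$, so that $\|u-z\|_{(i)}\le2t\rho$. If $p_i\ge2$, then $|\phi(u)-\phi(z)-\la\nabla\phi(z),u-z\ra|$ is at most $\frac12L_i\bar\rho^{\,s_i-2}(2t\rho)^2$. If $p_i=1$, it is at most $L_i(2t\rho)^{s_i}/s_i$ by \eqref{eq:holder}. Both bounds are at most $t^\tau\xi$, because $2^s/s\le2$ on $[1,2]$.
\end{proof}

\begin{definition}\label{def:solver}
Let $A\ge1$ and $M_1,\dots,M_m\ge0$. An \emph{$(A;M_i)$-solver} for $\Phi$ is a procedure that takes any cell $(S,c,\psi)$ and returns a point $z\in S$, together with $\Phi(z)$ and $\nabla\Phi(z)$, such that
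\[
G_\Phi(z;S)\le A\Big(w+\sum_{i=1}^mM_i\rho_i^{s_i}\Big)
\]
whenever the cell has radii $\rho_i$ and $\Phi$ has defect $w$ on $S$. The procedure is not given $w$ or the $\rho_i$.
\end{definition}

Our building block turns a solver $\cM$ into a more accurate solver of the same kind, so it can be applied repeatedly. Algorithm~\ref{alg:phase} improves either a point $y$ or an approximate lower bound $b$. Algorithm~\ref{alg:acc} runs such phases on a shrinking sequence of cells.

\begin{algorithm}[ht]
\caption{Level Phase, $\mathrm{Phase}(\cM,\cC,y,b,n)$}\label{alg:phase}
\begin{algorithmic}[1]
\STATE \textbf{Input:} solver $\cM$ for $\Phi$, cell $\cC=(S,c,\psi)$, $y\in S$, $b\in\mathbb R$, integer $n\ge1$.
\STATE If $\Phi(y)\le b$, return $(y,b)$. Otherwise set $\bar b=(\Phi(y)+b)/2$ and $x=c$.
\REPEAT
\STATE Compute $z=\cM(H_{y,1/n}(\cC_{x,n}))$ and set $h(u)=\Phi(z)+\la\nabla\Phi(z),u-z\ra$.
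\STATE Find a minimizer $v$ of $h$ over $S_{x,n}$.
\STATE If $h(v)\le\bar b$, set $y=z$ (\emph{descent step}). Otherwise set $x=v$ (\emph{cut step}).
\UNTIL{$n$ descent steps or $n$ cut steps have been made}
\RETURN $(y,b)$ in the first case and $(y,\bar b)$ in the second.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Acceleration of a Solver, $\mathrm{Acc}(\cM,\cC,n)$}\label{alg:acc}
\begin{algorithmic}[1]
\STATE \textbf{Input:} solver $\cM$ for $\Phi$, cell $\cC$, real $n\ge1$.
\STATE Set $T=\lfloor\sqrt n\rfloor$, $n_k=n/(k+1)^2$ and $\cC_0=\cC$. Denote the set of $\cC_k$ by $S_k$.
\FOR{$k=0$ \TO $T-1$}
\STATE Set $y=\cM(\cC_k)$ and $b=\Phi(y)-G_\Phi(y;S_k)$.
\FOR{$j=1$ \TO $\lceil\log_2n_k\rceil$}
\STATE Repeat $4(p+1)$ times: $(y,b)=\mathrm{Phase}(\cM,\cC_k,y,b,2^j)$.
\ENDFOR
\STATE Set $y_k=y$ and $\cC_{k+1}=H_{y_k,1/2}(\cC_k)$.
\ENDFOR
\RETURN $\cM(\cC_T)$
\end{algorithmic}
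\end{algorithm}

\begin{theorem}\label{th:acc}
If $\cM$ is an $(A;M_i)$-solver for $\Phi$, then $\mathrm{Acc}(\cM,\cdot,n)$ is a $(C_0A;M_in^{-\kappa_i})$-solver for $\Phi$, where
\[
C_0=18\sum_{k\ge0}2^{-k(\tau-1)}(k+1)^{3p+1}<\infty .
\]
It calls $\cM$ at most $56(p+1)n$ times.
\end{theorem}

The proof is in Appendix~\ref{app:acc}. The essential point is that the coefficient of the defect does not grow with $n$.

\section{Uniformly convex functions}

We first describe the combination on one cell and then add restarts. Choose real budgets $N_i\ge1$, number the summands so that $N_1\le\dots\le N_m$, and put $N_0=1$. At depth $j$, Algorithm~\ref{alg:comb} works with the function $P+f_j+\dots+f_m$, where $P$ is a known polynomial.

\begin{algorithm}[ht]
\caption{Recursive Combination, $\mathrm{Comb}_j(P,\cC)$}\label{alg:comb}
\begin{algorithmic}[1]
\STATE \textbf{Input:} index $j\le m+1$, polynomial $P$, cell $\cC=(S,c,\psi)$.
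\STATE If $j=m+1$, return a point $z\in S$ with $G_P(z;S)=0$.
\STATE Otherwise let $\cM$ be the following procedure on a cell $\cC'=(S',c',\psi')$:
\STATE \quad call the oracle of $f_j$ at $c'$;
\STATE \quad compute $z=\mathrm{Comb}_{j+1}(P+\Omega_j(c';\cdot),\cC')$;
\STATE \quad call the oracle of $f_j$ at $z$ and output $z$.
\RETURN $\mathrm{Acc}(\cM,\cC,N_j/N_{j-1})$
\end{algorithmic}
\end{algorithm}

The point in line 2 exists, since any minimizer of $P$ on $S$ will do, and finding it takes no oracle calls. Appendix~\ref{app:inexact} shows that an approximate point suffices and that no global nonconvex optimization is needed.

\begin{theorem}\label{th:comb}
Let $P$ be a polynomial and $C=(4C_0)^m$. Suppose that the cell $\cC=(S,c,\psi)$ has radii $\rho_i$ and that $\Phi=P+f_1+\dots+f_m$ has defect $w$ on $S$. Then $z=\mathrm{Comb}_1(P,\cC)$ satisfies
\begin{equation}\label{eq:main}
G_\Phi(z;S)\le C\Big(w+\sum_{i=1}^m\frac{L_i\rho_i^{s_i}}{N_i^{\kappa_i}}\Big).
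\end{equation}
The oracle of $f_i$ is called at most $2(56(p+1))^iN_i$ times, always at points of $S$.
\end{theorem}
\begin{proof}
Put $A_j=(4C_0)^{m+1-j}$. We show by downward induction on $j$ that, for every polynomial $P$, the procedure $\mathrm{Comb}_j(P,\cdot)$ is an $(A_j;M_i)$-solver for $\Phi_j=P+f_j+\dots+f_m$, where
\[
M_i=0\quad(i<j),\qquad M_i=L_i(N_i/N_{j-1})^{-\kappa_i}\quad(i\ge j).
\]
This is clear for $j=m+1$.

Let $j\le m$. Consider $\cM$ on a cell $\cC'$ with radii $\rho_i'$, on whose set $\Phi_j$ has defect $w'$. Apply Lemma~\ref{lem:freeze} to $f_j$ with $\bar x=c'$ and $\bar\rho=\rho=\rho'_j$, so that $\xi=2L_j(\rho_j')^{s_j}$. The function passed to $\mathrm{Comb}_{j+1}$ has defect $w'+\xi$. By the induction hypothesis,
\begin{align*}
G_{\Phi_j}(z;S')&\le A_{j+1}\Big(w'+\xi+\sum_{i>j}L_i(N_i/N_j)^{-\kappa_i}(\rho_i')^{s_i}\Big)+\xi\\
&\le4A_{j+1}\Big(w'+\sum_{i\ge j}L_i(N_i/N_j)^{-\kappa_i}(\rho_i')^{s_i}\Big).
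\end{align*}
The recursive call returns the value and gradient of $\Phi_j-f_j+\Omega_j(c';\cdot)$ at $z$. Together with the second call to $f_j$, this gives $\Phi_j(z)$ and $\nabla\Phi_j(z)$. Thus $\cM$ is a solver for $\Phi_j$, and Theorem~\ref{th:acc} with $n=N_j/N_{j-1}$ completes the induction. The case $j=1$ is \eqref{eq:main}.

The procedures $\cM$ of depth $i$ are run at most $\prod_{j\le i}\big(56(p+1)N_j/N_{j-1}\big)$ times in total. Each run calls $f_i$ twice, and $f_i$ is called nowhere else.
\end{proof}

In the rest of this section all summands share one $(q,\beta)$-regular norm $\|\cdot\|$, and $q_i=q$. We denote its balls by $B(x,\rho)$. For $x\in Q$, shifting and scaling $\psi$ makes $S=Q\cap B(x,\rho)$ a cell with center $x$ and radii $\beta\rho$.

Some summands need not be queried on such a cell at all. We call $f_i$ \emph{frozen} if it is replaced by a stored polynomial $\Omega_i(\bar x_i;\cdot)$, where $\bar x_i\in Q$, $S\subseteq B(\bar x_i,\bar\rho_i)$ and $\bar\rho_i\ge\rho$. The other summands are \emph{active}.

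\begin{corollary}\label{cor:mixed}
Let $F$ have defect $w$ on $S=Q\cap B(x,\rho)$. With $O(N_i)$ calls to each active summand and no calls to the frozen ones, we can find $z\in S$ such that
\begin{equation}\label{eq:mixed}
G_F(z;S)\le C\Big(w+\sum_{i\ \mathrm{active}}\frac{L_i(\beta\rho)^{s_i}}{N_i^{\kappa_i}}+4\sum_{i\ \mathrm{frozen}}L_i\bar\rho_i^{\,s_i-1}\rho\Big).
\end{equation}
\end{corollary}
\begin{proof}
Apply Theorem~\ref{th:comb} to the active summands, with $P$ equal to the sum of the stored polynomials. By Lemma~\ref{lem:freeze}, a frozen summand adds $\xi_i=2L_i\bar\rho_i^{\,s_i-1}\rho$ to the defect and $\xi_i$ to the gap. Its total contribution is $(C+1)\xi_i\le2C\xi_i$.
\end{proof}

Now assume that $F$ is convex on $Q$ and has a minimizer $x_*$ with
\begin{equation}\label{eq:growth}
F(x)-F(x_*)\ge\frac\sigma r\|x-x_*\|^r,\qquad x\in Q,
\end{equation}
for some $r>1$ and $\sigma>0$. Every $r$-uniformly convex function with constant $\sigma$ satisfies \eqref{eq:growth}. Let $x_0\in Q$, $\|x_0-x_*\|\le R$ and $0<\e<\sigma R^r/r$. Put
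\[
T=\Big\lceil\frac1r\log_2\frac{\sigma R^r}{r\e}\Big\rceil,\quad R_k=2^{-k}R,\quad \e_k=\frac\sigma rR_{k+1}^r,\quad \chi_{i,k}=\frac{4mCL_i(3\beta R_k)^{s_i}}{\e_k}.
\]
Plain restarts would call every oracle at least $T$ times. Algorithm~\ref{alg:restart} avoids this by keeping Taylor polynomials from one stage to the next.

\begin{algorithm}[ht]
\caption{Combination with Restarts}\label{alg:restart}
\begin{algorithmic}[1]
\FOR{$k=0$ \TO $T-1$}
\STATE Make $f_i$ active, with $N_i=\chi_{i,k}^{1/\kappa_i}$, if $\chi_{i,k}>1$. Freeze the other summands.
\STATE For each frozen $f_i$, keep its stored polynomial $\Omega_i(x_l;\cdot)$ if $\chi_{i,l}2^{(k-l)(r-1)}\le1$. If this fails, or if nothing is stored, compute and store $\Omega_i(x_k;\cdot)$.
\STATE Obtain $x_{k+1}$ from Corollary~\ref{cor:mixed} on $Q\cap B(x_k,R_k)$.
\ENDFOR
\RETURN $x_T$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:uc}
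Let the summands satisfy \eqref{eq:holder} in a $(q,\beta)$-regular norm, and let their sum be convex and satisfy \eqref{eq:growth}. Then $F(x_T)-F(x_*)\le\e$. For all $i$ simultaneously, the number of calls to the oracle of $f_i$ is
\begin{align}
&O\bigg(\Big(\frac{L_iR^{s_i-r}}{\sigma}\Big)^{1/\kappa_i}+\ln(1+T)\bigg)&&\text{if }s_i>r,\label{eq:super}\\
&O\bigg(1+\frac{T}{\ln\big(1+(\sigma/L_i)^{1/\kappa_i}\big)}\bigg)&&\text{if }s_i=r,\label{eq:lin}\\
&O\bigg(\Big(\frac{L_i}{\sigma^{s_i/r}\e^{1-s_i/r}}\Big)^{1/\kappa_i}+\ln(1+T)\bigg)&&\text{if }s_i<r.\label{eq:sub}
\end{align}
Condition \eqref{eq:holder} is needed only on $Q\cap B(x_*,2R)$.
\end{theorem}
\begin{proof}
We show by induction that $\|x_k-x_*\|\le R_k$. Suppose this holds up to index $k$. Then $S=Q\cap B(x_k,R_k)$ contains $x_*$ and lies in $B(x_*,2R_k)$. Hence $S\subseteq B(x_l,3R_l)$ for all $l\le k$.

We use \eqref{eq:mixed} with $w=0$. An active summand contributes $CL_i(\beta R_k)^{s_i}/\chi_{i,k}\le\e_k/m$. Consider a frozen summand whose polynomial was computed at stage $l\le k$. It satisfies the inequality in line 3, also when $l=k$. Since $\e_l=2^{(k-l)r}\e_k$, it contributes
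\[
4CL_i(3R_l)^{s_i-1}R_k\le\frac{\e_l}{m}\chi_{i,l}2^{-(k-l)}=\frac{\e_k}{m}\chi_{i,l}2^{(k-l)(r-1)}\le\frac{\e_k}m .
\]
Therefore $F(x_{k+1})-F(x_*)\le\e_k$, and \eqref{eq:growth} gives $\|x_{k+1}-x_*\|\le R_{k+1}$. By the choice of $T$, we have $\e_{T-1}\le\e<\frac\sigma rR_{T-1}^r$.

To count the calls, fix $i$ and omit it from the notation. We have $\chi_k=\chi_02^{-k(s-r)}$, and $\chi_0$ is a constant multiple of $LR^{s-r}/\sigma$. The active stages cost $O(\sum_{k:\chi_k>1}\chi_k^{1/\kappa})$. This is $O(\chi_0^{1/\kappa})$ for $s>r$ and $O(\chi_{T-1}^{1/\kappa})$ for $s<r$, which gives the first terms of \eqref{eq:super} and \eqref{eq:sub}.

The frozen stages, if there are any, form an interval $[k_0,k_1]$. On it, $h_k=\log_2(1/\chi_k)$ is nonnegative and affine in $k$, with slope $s-r$. If $l<k$ are consecutive stages at which a polynomial is stored, then
\begin{equation}\label{eq:refresh}
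(k-l)(r-1)>h_l .
\end{equation}
For $s>r$ we have $h_l\ge(l-k_0)(s-r)$, so $k-k_0>\frac{s-1}{r-1}(l-k_0)$. For $s<r$ we have $h_l\ge(k_1-l)(r-s)$, so $k_1-k<\frac{s-1}{r-1}(k_1-l)$. In both cases we obtain distinct integers in $[0,T]$ that change at least geometrically. Thus $O(\ln(1+T))$ polynomials are stored.

Finally, let $s=r$. If $\chi_0>1$, the cost is $O(T(L/\sigma)^{1/\kappa})$, and \eqref{eq:lin} follows from $\ln(1+t)\le t$. If $\chi_0\le1$, then \eqref{eq:refresh} and $k-l\ge1$ bound the cost by $O(1+T/(1+h_0))$. This gives \eqref{eq:lin}, because $\ln(1+(\sigma/L)^{1/\kappa})=O(1+h_0)$.
\end{proof}

For two summands with Lipschitz $p$-th derivatives in the Euclidean norm, $s_i=p+1$ and $1/\kappa_i=2/(3p+1)$. So \eqref{eq:super} and \eqref{eq:lin} give the bounds of \cite[Theorem 3]{KGD} without convexity of $f$ and $g$. For $r<p+1$, the accuracy enters only through the additive term $\ln(1+T)$, which is doubly logarithmic in $1/\e$. In the Euclidean norm, the three bounds have the same form as the lower bounds for one uniformly convex function \cite{BB,Bai}, in the parameter ranges considered there.

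\section{General convex functions}

We now drop \eqref{eq:growth} and let every summand have its own norm again.

\begin{theorem}\label{th:cvx}
Let each $f_i$ satisfy \eqref{eq:holder} in a $(q_i,\beta_i)$-regular norm $\|\cdot\|_{(i)}$. Let $F$ be convex on $Q$ with a minimizer $x_*$, and let $x_0\in Q$ satisfy $\|x_0-x_*\|_{(i)}\le R_i$ for all $i$. Then Algorithm~\ref{alg:comb} finds $z\in Q$ with $F(z)-F(x_*)\le\e$ using
\begin{equation}\label{eq:cvx}
O\bigg(1+\Big(\frac{L_iR_i^{s_i}}{\e}\Big)^{1/\kappa_i}\bigg)
\end{equation}
calls to the oracle of $f_i$, for all $i$ simultaneously. If $Q=E$, then also $\la\nabla F(z),h\ra\le\e$ for every $h$ such that $\|h\|_{(i)}\le R_i$ for all $i$. For a common norm and radius, this means $\|\nabla F(z)\|_*\le\e/R$.
\end{theorem}
\begin{proof}
Let $\psi_i$ be the prox-function of the $i$-th norm. Put
\[
S=\{x\in Q:\ \|x-x_0\|_{(i)}\le2R_i\ \text{for all }i\},\qquad \psi(x)=\frac1m\sum_{i=1}^m\psi_i\Big(\frac{x-x_0}{2R_i}\Big).
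\]
Bregman divergences are nonnegative and linear in the prox-function. Hence $(S,x_0,\psi)$ is a cell with radii $\rho_i=2m^{1/q_i}\beta_iR_i$. Apply Theorem~\ref{th:comb} with $P=0$, $w=0$ and
\[
N_i=\max\big\{1,(mCL_i\rho_i^{s_i}/\e)^{1/\kappa_i}\big\}.
\]
This gives \eqref{eq:cvx} and $G_F(z;S)\le\e$. The first claim follows because $x_*\in S$. If $Q=E$, then $x_*-h\in S$, and so
\[
\e\ge\la\nabla F(z),z-x_*\ra+\la\nabla F(z),h\ra\ge\la\nabla F(z),h\ra .\qedhere
\]
\end{proof}

For a common $\ell_a$-norm with $1<a\le\infty$, in high dimension, no deterministic method improves any of the bounds \eqref{eq:cvx} by more than a constant factor once $L_iR^{s_i}/\e$ is large. Indeed, we may set all summands but one to zero and use a lower bound for one function. Such bounds are given in \cite{ASS} for Lipschitz derivatives in the Euclidean norm, and in \cite{CGM} for the general case up to logarithms. For completeness, Appendix~\ref{app:lower} proves the version without logarithms.

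Note also that, once the budgets are chosen, Algorithm~\ref{alg:comb} uses neither $L_i$ nor $\nu_i$. So \eqref{eq:main} holds at once for all H\"older classes to which the summands belong, and its left-hand side can be computed from the output.

\section{Weakly convex functions}

Theorem~\ref{th:comb} allows a positive defect, so the sum need not be convex either. Let $Q=E$, and let the summands share a $(q,\beta)$-regular norm. Assume that $F(x_0)-\inf F\le\Delta$ and that, for some $\mu>0$,
\begin{equation}\label{eq:weak}
F(u)\ge F(z)+\la\nabla F(z),u-z\ra-\frac\mu2\|u-z\|^2,\qquad u,z\in E.
\end{equation}
In the spirit of \cite{CDHS1}, we solve a sequence of local problems on which the nonconvexity is negligible.

\begin{theorem}\label{th:wc}
Let $0<\e\le\sqrt{\mu\Delta}$ and $\gamma_i=L_i\e^{s_i-2}\mu^{1-s_i}$. Under \eqref{eq:holder} and \eqref{eq:weak}, we can find a point $z$ with $\|\nabla F(z)\|_*\le\e$ using
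\begin{equation}\label{eq:wc}
O\Big(1+\frac{\mu\Delta}{\e^2}\min\big\{\gamma_i^{1/\kappa_i},\ \gamma_i^{1/(s_i-1)}\big\}\Big)
\end{equation}
calls to the oracle of $f_i$, for all $i$ simultaneously.
\end{theorem}
\begin{proof}
Put
\[
\rho=\frac{\e}{32C\mu},\qquad \eta=\frac{\e}{64Cm},\qquad \lambda_i=(\eta/L_i)^{1/(s_i-1)} .
\]
Then $(\rho/\lambda_i)^{s_i-1}$ is a constant multiple of $\gamma_i$. At stage $k$ we obtain $x_{k+1}$ from Corollary~\ref{cor:mixed} on $S=B(x_k,\rho)$. By \eqref{eq:weak}, $F$ has defect $w=2\mu\rho^2=\e\rho/(16C)$ on this ball.

If $\lambda_i<2\rho$, the summand $f_i$ is always active, with $N_i=\max\{1,(L_i\beta^{s_i}\rho^{s_i-1}/\eta)^{1/\kappa_i}\}$. Otherwise it is always frozen. Its polynomial is computed at $x_0$, and recomputed at $x_k$ whenever $\|x_k-\bar x_i\|>\lambda_i/2$. So we may take $\bar\rho_i=\lambda_i$. With $g=\nabla F(x_{k+1})$, inequality \eqref{eq:mixed} gives
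\begin{align*}
F(x_{k+1})-F(x_k)-w+\rho\|g\|_*&\le\la g,x_{k+1}-x_k\ra+\rho\|g\|_*\\
&=G_F(x_{k+1};S)\le Cw+4Cm\eta\rho=\frac{\e\rho}8 .
\end{align*}

The solver returns the gradient $\tilde g$ at $x_{k+1}$ of the sum in which the frozen summands are replaced by their polynomials. By Lemma~\ref{lem:freeze}, $\|g-\tilde g\|_*\le m\eta\le\e/64$. We stop if $\|\tilde g\|_*\le\e/2$, and then $\|g\|_*\le\e$. Otherwise
\[
F(x_k)-F(x_{k+1})\ge\e\rho\Big(\frac12-\frac1{64}-\frac18-\frac1{16}\Big)\ge\frac{\e\rho}4 .
\]
Hence at most $4\Delta/(\e\rho)$ stages precede the last one, and there are $O(\mu\Delta/\e^2)$ stages in all.

For an active summand, $\gamma_i$ is bounded below by a constant, and each stage costs $O(\gamma_i^{1/\kappa_i})$ calls. For a frozen summand, $\gamma_i$ is bounded above by a constant. The centers travel a total distance of at most $4\Delta/\e$, so its oracle is called at most
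\[
1+\frac{8\Delta}{\e\lambda_i}=O\Big(1+\frac{\mu\Delta}{\e^2}\gamma_i^{1/(s_i-1)}\Big)
\]
times. Since $\kappa_i\ge s_i-1$, in both cases the power of $\gamma_i$ that we obtained is within a constant of the minimum in \eqref{eq:wc}.
\end{proof}

For a Lipschitz gradient in the Euclidean norm, the first term of the minimum gives $\Delta\sqrt{\mu L_i}/\e^2$. This is the rate obtained for one function, up to logarithms, in \cite{CDHS1}. The second term gives $\Delta L_i^{1/(s_i-1)}\e^{-s_i/(s_i-1)}$, which does not depend on $\mu$. For $\nu_i=1$ and the Euclidean norm, this is the optimal complexity for one general nonconvex function \cite{BGMST,CDHS2}.

\section{Conclusion}

Separation of the complexities of tensor oracles requires neither convex summands nor Euclidean geometry. If the sum is convex, each oracle is called as often as for one convex function of the same class, up to a constant. The same method gives separated bounds for uniformly convex and weakly convex sums.

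Three questions remain open here. Our constants grow exponentially with the number of summands, and we do not know whether this can be avoided for nonconvex summands. The proof needs $s_i>1$, so it does not cover a nonsmooth summand combined with a nonconvex one. Finally, we have not proved that \eqref{eq:wc} is optimal in all regimes.

\appendix

\section{Proof of the Acceleration Theorem}\label{app:acc}

Let $\cM$ be an $(A;M_i)$-solver for $\Phi$. Consider a cell $\cC=(S,c,\psi)$ with radii $\rho_i$, and let $\Phi$ have defect $w$ on $S$. Write $V=V_\psi$, $\Phi_*=\min_S\Phi$ and
\[
e(n)=A\Big(w+\sum_iM_i\rho_i^{s_i}n^{-\kappa_i}\Big)\ge w .
\]
A \emph{bracket} is a pair $(y,b)$ with $y\in S$ and $b\le\Phi_*+w$. Its \emph{width} is $\max\{\Phi(y)-b,0\}$.

\begin{lemma}\label{lem:phase}
Given a bracket of width $\Gamma$, Algorithm~\ref{alg:phase} makes at most $2n$ calls to $\cM$ and returns a bracket of width at most $\frac34\Gamma+2e(n)$.
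\end{lemma}
\begin{proof}
The number of calls is clear, and we may assume $\Gamma>0$. By Lemma~\ref{lem:cells}, every cell passed to $\cM$ has radii $\rho_in^{-1-1/q_i}$, and the defect on it is $n^{-\tau}w\le w/n$. Since $s_i(1+1/q_i)=\kappa_i+1$, the gap of $z$ on this cell is at most $e(n)/n$.

Consider a descent step. The point $(1-\frac1n)y+\frac1nv$ lies in the set of that cell, so
\[
\Phi(z)\le\Big(1-\frac1n\Big)h(y)+\frac1nh(v)+\frac{e(n)}n .
\]
We have $h(v)\le\bar b$. Also $y-z\in\frac1n(S-S)$, which gives $h(y)\le\Phi(y)+w/n$. Hence
\[
\Phi(z)-\bar b\le\Big(1-\frac1n\Big)(\Phi(y)-\bar b)+\frac{2e(n)}n .
\]
Cut steps do not change $y$. So after $j\le n$ descent steps,
\begin{equation}\label{eq:descent}
\Phi(y)-\bar b\le\Big(1-\frac1n\Big)^j\frac\Gamma2+2e(n).
\end{equation}
If the phase ends with $n$ descent steps, the claim follows from $(1-1/n)^n\le1/2$ and $\bar b-b=\Gamma/2$.

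If it ends with $n$ cut steps, then \eqref{eq:descent} bounds the new width by $\Gamma/2+2e(n)$. It remains to check that $\bar b\le\Phi_*+w$. Suppose not, and let $u$ minimize $\Phi$ on $S$. Then in every cut step
\[
h(u)\le\Phi_*+w<\bar b<h(v).
\]
The point $v$ minimizes $h$ on $S$ subject to $V(\cdot,x)\le1/n$, and $x$ is a Slater point of this problem. So there is $\lambda\ge0$ such that $v$ minimizes $h+\lambda V(\cdot,x)$ on $S$ and $\lambda(V(v,x)-1/n)=0$. Since $h(u)<h(v)$, we have $\lambda>0$, and thus $V(v,x)=1/n$. The optimality condition gives
\[
0<h(v)-h(u)\le\lambda\la\nabla\psi(v)-\nabla\psi(x),u-v\ra=\lambda\Big(V(u,x)-V(u,v)-\frac1n\Big).
\]
So every cut step decreases $V(u,x)$ by more than $1/n$, while descent steps do not change $x$. Initially $V(u,c)\le1$. After $n$ cut steps $V(u,x)$ would be negative, which is impossible.
\end{proof}

The next lemma converts accuracy in function values into stationarity.

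\begin{lemma}\label{lem:gap}
Let $\Phi$ have defect $w$ on a compact convex set $S_0$. For $0\le k<T$, let $y_k\in S_k$ satisfy $\Phi(y_k)-\min_{S_k}\Phi\le\delta_k$, and let $S_{k+1}=\frac12(y_k+S_k)$. Then for every $z\in S_T$,
\[
G_\Phi(z;S_0)\le2^TG_\Phi(z;S_T)+\sum_{k<T}2^k\big(\delta_k+2^{-k\tau}w\big).
\]
\end{lemma}
\begin{proof}
The definition of $S_{k+1}$ gives the identity
\[
G_\Phi(z;S_k)=2G_\Phi(z;S_{k+1})+\la\nabla\Phi(z),y_k-z\ra .
\]
The sets are nested, so $z\in S_k$. The defect on $S_k$ is $2^{-k\tau}w$ by Lemma~\ref{lem:cells}. Hence the last term is at most $\Phi(y_k)-\Phi(z)+2^{-k\tau}w\le\delta_k+2^{-k\tau}w$. Multiply by $2^k$ and sum over $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:acc}]
The cell $\cC_k$ has radii $2^{-k}\rho_i$, and the defect on it is $2^{-k\tau}w$. Let $e_k(\cdot)$ be the function $e(\cdot)$ for these data. Since $\tau\le s_i$ and $2\kappa_i\le3p+1$,
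\begin{equation}\label{eq:ek}
e_k(n_k)\le2^{-k\tau}(k+1)^{3p+1}e(n),\qquad 0\le k\le T.
\end{equation}

Fix $k<T$, so that $n_k\ge1$. The initial value of $b$ is the minimum of a tangent plane of $\Phi$ over $S_k$. So the initial pair is a bracket for $\cC_k$, and its width is $\Gamma_0\le e_k(1)$. Let $\Gamma_j$ be the width after the phases with parameter $2^j$. Lemma~\ref{lem:phase} and $(3/4)^4\le2^{-3/2}$ give
\[
\Gamma_j\le2^{-3(p+1)/2}\,\Gamma_{j-1}+8e_k(2^j).
\]
Since $e_k(2^{j-1})\le2^{(3p+1)/2}e_k(2^j)$, induction yields $\Gamma_j\le16e_k(2^j)$. The last index $J=\lceil\log_2n_k\rceil$ satisfies $n_k\le2^J<2n_k$. Therefore
\[
\Phi(y_k)-\min_{S_k}\Phi\le\Gamma_J+2^{-k\tau}w\le17e_k(n_k).
\]
Since $n_T<1$, the output $z$ satisfies $G_\Phi(z;S_T)\le e_T(1)\le e_T(n_T)$. Lemma~\ref{lem:gap} and \eqref{eq:ek} now give
\[
G_\Phi(z;S)\le18\sum_{k=0}^T2^ke_k(n_k)\le C_0\,e(n),
\]
which is the required guarantee.

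Put $K=4(p+1)$. Round $k$ makes at most $1+2K(2^{J+1}-2)\le8Kn_k$ calls to $\cM$. The total is at most $1+8Kn\pi^2/6\le14Kn=56(p+1)n$.
\end{proof}

\section{Inexact solution of the subproblem}\label{app:inexact}

Suppose that line 2 of Algorithm~\ref{alg:comb} only guarantees
\begin{equation}\label{eq:inexact}
G_P(z;S)\le A'w+\zeta,\qquad A'=\frac{2}{1-2^{1-\tau}},\qquad 0<\zeta\le L_m\rho_m^{s_m}.
\end{equation}
Here $w$ is any defect of $P$ on $S$, and $\rho_m$ is obtained from the initial radius by the rules of Lemma~\ref{lem:cells}. These are the only radii used in our proofs. In the proof of Theorem~\ref{th:comb}, the constant $4A_{m+1}=4$ at depth $m$ then becomes $5A'$, and nothing else changes. So all results hold with $C$ multiplied by $5A'/4$.

Condition \eqref{eq:inexact} can be reached by cutting planes \cite{NY}, although $P$ may be nonconvex. Let $\Lambda$ bound $|\la\nabla P(x),h\ra|$ and $|D^2P(x)[h,h']|$ for $x\in S$ and $h,h'\in S-S$. Put $T=\lceil\log_2(2+2\Lambda/\zeta)\rceil$ and $\theta=2^{-T}/T$. We build the sets of Lemma~\ref{lem:gap}, starting from $S_0=S$.

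On $S_k$, run the center-of-gravity method in the affine hull of $S$. At an iterate $x$, it discards the points $u$ with $\la\nabla P(x),u-x\ra\ge0$. Let $u_*$ minimize $P$ on $S_k$. After $O(d\ln(1/\theta))$ steps, the remaining volume is smaller than that of $(1-\theta)u_*+\theta S_k$. So some point $u$ of this set was discarded at some iterate $x$, and
\[
P(x)\le P(u)+2^{-k\tau}w\le P(u_*)+2^{-k}\theta\Lambda+2^{-k\tau}w .
\]
Let $y_k$ be the best iterate. Finally, take any $x\in S_T$ and let $z$ minimize $\la\nabla P(x),\cdot\ra$ on $S_T$. Then
\[
G_P(z;S_T)\le\max_{u\in S_T}\la\nabla P(z)-\nabla P(x),z-u\ra\le4^{-T}\Lambda .
\]
Lemma~\ref{lem:gap} gives $G_P(z;S)\le2^{-T}\Lambda+T\theta\Lambda+A'w\le\zeta+A'w$. This takes $O(dT^2)$ cutting-plane steps and no oracle calls.

\section{Lower bound for one summand}\label{app:lower}

We use the resisting oracle of \cite{NY,GN}, with a nested smooth maximum in place of the smoothing operators of \cite{GN,CGM}.

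\begin{lemma}
Let $2\le q\le\infty$, $p\ge1$, $\nu\in(0,1]$, $s=p+\nu$, $\kappa=s(1+1/q)-1$ and $d>N$. For every deterministic method making $N$ oracle calls, there is a convex function on $\mathbb R^d$ with the following properties. Its $p$-th derivative is $\nu$-H\"older with constant $L$ in the $\ell_q$-norm, it has a minimizer of norm at most $R$, and the error of the method is at least $c_pLR^s(N+1)^{-\kappa}$. Here $c_p>0$ depends only on $p$.
\end{lemma}
\begin{proof}
Put $n=N+1$. By scaling, we may assume $R=4n^{1+1/q}$. Fix a smooth nondecreasing $\omega$ with $\omega(t)=0$ for $t\le0$ and $\omega(t)=t$ for $t\ge1$. Let $\phi(t)=\int_0^t(1-e^{-\omega(u)})\,du$. Then $0\le\phi'<1$, and $|\phi^{(l)}|\le K_l(1-\phi')$ for $l\ge2$ and some constants $K_l$. The function $M(a,b)=a+\phi(b-a)$ is convex and nondecreasing in both arguments. It equals $a$ when $b\le a$, and
\[
\max\{a,b-2\}\le M(a,b)\le\max\{a,b\}.
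\]

Let $x^1,\dots,x^N$ be the queries and $x^n$ the output. Given $x^k$, choose an unused coordinate $\pi_k$ on which $|x^k_{\pi_k}|$ is largest, and $\xi_k=\pm1$ with $\xi_kx^k_{\pi_k}\ge0$. Define
\[
y_0(x)=-4n,\quad y_k(x)=\xi_kx_{\pi_k}-k,\qquad h_n=y_n,\quad h_k=M(y_k,h_{k+1})\quad(0\le k<n).
\]
For $j>k\ge1$ we have $y_j(x^k)\le y_k(x^k)-1$, so $h_k=y_k$ near $x^k$. Thus, near $x^k$, the convex function $h_0$ depends only on $y_0,\dots,y_k$, and the oracle can answer consistently with $h_0$.

The point $-4n\sum_k\xi_ke_{\pi_k}$, where $e_j$ are the coordinate vectors, has norm $R$. There $h_0$ attains its minimum $-4n$. On the other hand, $h_0(x^n)\ge y_n(x^n)-2n\ge-3n$. So the error is at least $n$.

It remains to bound the derivatives. Restrict all functions to a line whose direction has $\ell_\infty$-norm at most one. Then $|h_k'|\le1$, since $h_k'$ is a convex combination of $y_k'$ and $h_{k+1}'$. For $j\ge2$, the chain rule gives
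\[
h_k^{(j)}=\phi'\,h_{k+1}^{(j)}+\sum_{l=2}^j\phi^{(l)}B_{j,l},
\]
where $B_{j,l}$ is a fixed polynomial in the derivatives of $h_{k+1}-y_k$ of orders $1,\dots,j-1$. If these derivatives are bounded independently of $k$ and $n$, then
\[
|h_k^{(j)}|\le\phi'\,|h_{k+1}^{(j)}|+(1-\phi')K_j'
\]
for a constant $K_j'$. Since $h_n^{(j)}=0$, this gives $|h_k^{(j)}|\le K_j'$ for all $k$. By induction on $j$ and polarization, $D^ph_0$ and $D^{p+1}h_0$ are bounded by a constant $K=K(p)$ in the $\ell_\infty$-norm, and hence in the $\ell_q$-norm. Therefore
\[
\|D^ph_0(x)-D^ph_0(y)\|\le2K\min\{1,\|x-y\|_q\}\le2K\|x-y\|_q^\nu .
\]
Running the construction with the answers of $Lh_0/(2K)$ gives an error of at least $Ln/(2K)=LR^sn^{-\kappa}/(2K4^s)$.
\end{proof}

For $1<a<2$ and large $d$, Dvoretzky's theorem, applied to the dual space, gives a linear map $U:\ell_a^d\to\ell_2^n$ such that the image of the unit ball lies between the Euclidean balls of radii $1/2$ and $1$. Composing the Euclidean hard function of radius $R/2$ with $U$ gives the same bound in $\ell_a^d$, with $q=2$.

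\end{document}
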